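# PERSISTENCE OF ENUMERATION IN GRAMMAR ACQUISITION BY PROFILES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The acquisition model of Crespi-Reghizzi (1) replaces Gold's enumeration of grammars (2) by three operations:

(i) each constituent of a bracketed sentence is named by its first and last $k$ symbols, its *profile* of order $k$;

(ii) the productions read off the individual sentences are united into one grammar;

(iii) the order is raised whenever this grammar generates a known non-sentence.

The resulting grammars are called $k$-distinct and $k$-homogeneous. They do not account for all context-free structures. It is observed in (1) that the model fails at every order on $\{a^{2n}\}$ with left-linear brackets, although the language has a grammar of order 1 with other brackets.

This suggests letting the learner change the brackets of each sentence before applying (i). The difficulty is that the change must be made without knowing the source grammar. We show that one fixed change serves all context-free grammars, and we determine the price. In the worst case the order must be about as large as the number of grammars that an enumeration would examine.

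Fix a finite terminal alphabet $\Sigma$. Grammars are context-free and have no empty productions, and logarithms are binary. As in (1), $[G]$ is obtained from $G$ by bracketing the right part of each production other than the renaming productions $A\to B$. The strings of $L([G])$ are *structures*. A structure is either $[a]$, with $a\in\Sigma$, or $[X_1\dots X_r]$, where $r\ge2$ and each $X_i$ is a letter or a structure. Its *yield* is obtained by erasing the brackets. A *constituent* extends from an opening bracket to its mate.

With $\#$ as padding symbol, the profile of a constituent $v=[y]$ is

$$p_k(v)=(\text{first }k\text{ symbols of }y\#^k\ ;\ \text{last }k\text{ symbols of }\#^ky).$$

For a set $E$ of structures, (i) and (ii) give the following grammar $H_k(E)$. Each constituent $v=[X_1\dots X_r]$ of a member of $E$ contributes the production $p_k(v)\to\xi_1\dots\xi_r$, where $\xi_i=X_i$ for a letter and $\xi_i=p_k(X_i)$ otherwise. Each $s\in E$ contributes $S\to p_k(s)$. Two facts are immediate.

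**F1.** $[H_k(E)]$ generates $E$. It also generates the result of replacing a constituent of a member of $E$ by a constituent, from any member of $E$, with the same $k$-profile.

**F2.** $H_k(E)$ is finite iff the numbers $r$ are bounded. In that case a finite part of $E$ already gives all of $H_k(E)$.

**Definition:** A *rebracketing* is any function $T$ from structures to structures that preserves yields. The *order* $k_T(G)$ is the least $k\ge1$ for which $H_k(T(L([G])))$ is finite and generates $L(G)$. It is infinite if there is no such $k$.

Call a grammar *normal* if all its productions have the form $A\to BC$ or $A\to a$. We prove the following.

a) If normal grammars $G_1,G_2,\dots$ have $n_1,n_2,\dots$ nonterminals, and positive integers $k_j$ satisfy
$$\sum_j \frac{\log(2n_j)}{k_j}\le1,\tag{K}$$
then one rebracketing gives every $G_j$ order $O(k_j)$ (Theorem 1).

b) One rebracketing, computable in polynomial time, gives finite order to every grammar over $\Sigma$. A normal grammar with $n$ nonterminals receives order at most $2^{n^3+O(n)}$ (Theorem 2).

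c) For an explicit infinite family of grammars over three letters, convergence of the series in (K) is also necessary for orders $O(k_j)$ (Theorem 4).

d) If $|\Sigma|\ge4$, every rebracketing, computable or not, gives some normal grammar with at most $n$ nonterminals order at least $2^{n^3-O(n^{5/2})}$ (Theorem 5).

Thus the worst-case order is $\Theta(\log n)$ when the brackets are chosen for one known grammar, and $2^{(1+o(1))n^3}$ when they are not. What is acquired is the source language, with a fixed transform of its structures. The example above shows that the original structures cannot always be kept.

Some earlier results should be mentioned. The closest to our construction is due to Crespi Reghizzi and San Pietro (3). They make the language of an $n$-state automaton strictly locally testable, with window $O(\log n)$, by writing states in a self-synchronizing code with one extra bit per letter. They treat tree languages in (4). We take the idea of such a code from them. Their annotation is designed for one given language, whereas ours must serve infinitely many at once.

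Sakakibara (5) shows that every context-free language has a reversible grammar, identifiable from positive structures, but the structures must come from that grammar. The one-bit annotations of Charikar, Kleinberg and Pabbaraju (6) also depend on the target.

State merging identifies all recognizable sets of trees from positive and negative trees (7), and we do not offer b) as a practical competitor. Our subject is the reach of learners that unite the contributions of single sentences, a type studied for strings by Heinz (8).

## 2. A NORMAL FORM FOR STRUCTURES

A profile may consist of brackets only. We first remove this possibility by a transformation that makes no reference to a grammar. It follows the constructions of double Greibach normal form (9)(10).

A *tree* is a letter or a string $[t't'']$, where $t'$ and $t''$ are trees. From a structure $s$ we obtain a tree $\mathrm{bin}(s)$ by erasing the brackets around single letters and regrouping each $[X_1\dots X_r]$ with $r\ge3$ as $[\dots[[X_1X_2]X_3]\dots X_r]$.

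In a normal grammar, let $\mathrm{Tr}(A)$ be the set of trees $\mathrm{bin}(s)$ with $s$ derived from $A$. For a letter, put $\mathrm{Tr}(a)=\{a\}$.

Define sequences of trees by

$$\mathrm{left}(a)=\mathrm{right}(a)=(a),$$
$$\mathrm{left}([t't''])=(\mathrm{left}(t'),t''),\qquad \mathrm{right}([t't''])=(t',\mathrm{right}(t'')).$$

The *rim* of $[t't'']$ is $\mathrm{left}(t')$ followed by $\mathrm{right}(t'')$. It lists the subtrees met along the path from the first leaf to the last, and it begins and ends with a letter.

Next put $Z_0(x)=Z_1(x)=x$ and, for $m\ge2$,

$$Z_0(x_1,\dots,x_m)=[x_1\,Z_1(x_2,\dots,x_m)],$$
$$Z_1(x_1,\dots,x_m)=[Z_0(x_1,\dots,x_{m-1})\,x_m].$$

The *fold* of a letter is $\tau(a)=a$. The fold of a tree $t$ with rim $(t_1,\dots,t_m)$ is
$$\tau(t)=Z_0(\tau(t_1),\dots,\tau(t_m)).$$
Folding preserves the yield.

**Example:** The tree $[[[aa]a]a]$ has rim $(a,a,a,a)$ and fold $[a[[aa]a]]$. Up to brackets around single letters, this is the alternative structure given to $a^4$ in (1).

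The *token* of a letter consists of the letter, the opening brackets immediately before it, and the closing brackets immediately after it. Every tree or structure is the concatenation of its tokens.

**Lemma 1 -** Every token of a fold has at most 5 symbols.

**Proof -** Since a rim begins and ends with a letter, a fold begins with at most one bracket and ends with at most two. Therefore, when their arguments are folds, $Z_0$ begins with at most 2 brackets and $Z_1$ with at most 3, while $Z_1$ ends with at most 3 and $Z_0$ with at most 4. Every constituent of a fold has one of these two forms, so no run of equal brackets is longer than 4. Finally, no token of a tree has brackets on both sides of its letter. ∎

For sets of trees we write $[XY]=\{[xy]:x\in X,\ y\in Y\}$.

**Lemma 2 -** For a normal grammar with $n$ nonterminals there is a family of at most $32n^3$ sets of trees, called *labels*, with the following property. If $Y$ is a letter or a nonterminal and $t\in\mathrm{Tr}(Y)$, the nodes $v$ of $\tau(t)$ can be given sets $\Lambda(v)$ so that:

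1) $\Lambda(v)=\{a\}$ at a leaf $a$, and $\Lambda(v)$ is a label at every other node;

2) $[\Lambda(v')\Lambda(v'')]\subseteq\Lambda(v)$ whenever $v=[v'v'']$;

3) $\Lambda(\text{root})\subseteq\tau(\mathrm{Tr}(Y))$.

**Proof -** For each nonterminal $A$, form a finite automaton that reads letters and nonterminals. Its states are an initial state *in*, a final state *out*, and states $B^\uparrow,B^\downarrow$ for each nonterminal $B$. Its transitions are:

- $\mathit{in}\xrightarrow{a}B^\uparrow$ and $B^\downarrow\xrightarrow{a}\mathit{out}$, for each production $B\to a$;
- $B^\uparrow\xrightarrow{C}D^\uparrow$ and $D^\downarrow\xrightarrow{B}C^\downarrow$, for each production $D\to BC$;
- an empty move from $B^\uparrow$ to $C^\downarrow$, for each production $A\to BC$.

An accepting path climbs the left edge of a derivation from $A$, crosses the root, and descends the right edge. Hence $(t_1,\dots,t_m)$ is the rim of a tree of $\mathrm{Tr}(A)$ iff the automaton accepts some $Y_1\dots Y_m$ with $t_i\in\mathrm{Tr}(Y_i)$ for all $i$.

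For states $g,g'$ and $e\in\{0,1\}$, let the label $\langle A,g,g',e\rangle$ consist of all trees $Z_e(\tau(t_1),\dots,\tau(t_m))$, $m\ge1$, such that $t_i\in\mathrm{Tr}(Y_i)$ and $Y_1\dots Y_m$ leads from $g$ to $g'$. There are at most $2n(2n+2)^2\le32n^3$ labels, and
$$\langle A,\mathit{in},\mathit{out},0\rangle\subseteq\tau(\mathrm{Tr}(A)).$$

We now use induction on $t$. The case of a letter is trivial. Otherwise $Y$ is a nonterminal $A$. Let $(t_1,\dots,t_m)$ be the rim of $t$. Choose a corresponding word $Y_1\dots Y_m$, and states $\mathit{in}=g_0,\dots,g_m=\mathit{out}$ such that $Y_i$ leads from $g_{i-1}$ to $g_i$.

Treat each $\tau(t_i)$ by induction, using $Y_i$. Each remaining node has the form $Z_e(\tau(t_i),\dots,\tau(t_l))$ with $i<l$, and receives $\langle A,g_{i-1},g_l,e\rangle$. Condition 2) at these nodes follows by concatenating paths, since the set at the root of $\tau(t_i)$ is contained in $\tau(\mathrm{Tr}(Y_i))$. Condition 3) is the displayed inclusion. ∎

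By 1) and 2), each subtree $v$ belongs to $\Lambda(v)$.

Many nodes may begin at the same leaf, so their labels cannot all be written there. The next lemma divides each label between the two ends of its node. The same device is used on acyclic graphs in perfect hashing (11).

Suppose that some leaves of a tree are marked, and number the marks from left to right. A *fork* is a node both of whose children contain a mark. Let $\alpha(u)$ and $\beta(u)$ be the numbers of the first and last marks of a fork $u$.

**Lemma 3 -** For any assignment of residues $\ell(u)$ modulo $Q$ to the forks, there are functions $\lambda,\rho$ on the marks such that, for every fork $u$,
$$\ell(u)\equiv\lambda(\alpha(u))+\rho(\beta(u))\pmod Q .$$

**Proof -** Treat the forks one at a time, ancestors first. When $u$ is reached, every earlier fork that shares a leaf with $u$ is an ancestor of $u$. If there is none, both $\lambda(\alpha(u))$ and $\rho(\beta(u))$ are still undefined.

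Otherwise let $u'$ be the nearest fork above $u$. If $u$ lies in the left child of $u'$, every fork above $u$ has its last mark beyond $\beta(u)$, so $\rho(\beta(u))$ is still undefined. If $u$ lies in the right child, the same holds for $\lambda(\alpha(u))$. In each case the equation for $u$ can be satisfied. Values left undefined at the end are set to 0. ∎

## 3. A UNIVERSAL REBRACKETING ALGORITHM

Call a letter *stressed* if it is written $[a]$. Stress carries one bit per letter. The algorithm divides these bits among all the grammars of a list.

Let $G_1,G_2,\dots$ be a finite or infinite list of normal grammars, and let positive integers $k_j$ satisfy (K). Put
$$Q_j=32n_j^3,\qquad w_j=\lceil2\log Q_j\rceil\le11\log(2n_j).$$
Number the labels of $G_j$ by residues modulo $Q_j$. Let $P_j$ be the least power of two with $P_j\ge11k_j$, and let $K_j=7P_j$. Then $\sum_j w_j/P_j\le1$.

We allot to each $j$ a set of $w_j$ residue classes modulo $P_j$, so that all allotted classes are disjoint. Only finitely many indices have the same $P_j$, so we can proceed by nondecreasing $P_j$. When $j$ is reached, the integers already allotted form a union of classes modulo $P_j$, of density at most $1-w_j/P_j$. Hence $w_j$ classes are free.

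Number the letters of a sentence $1,\dots,N$.

- *Frame* $f\ge1$ consists of positions $7f-6,\dots,7f$.
- *Block $i$ of level $j$* consists of positions $(i-1)K_j+1,\dots,iK_j$. It has $P_j$ frames, and exactly $w_j$ of them have numbers allotted to $j$.
- *Mark $i$ of level $j$* is position $iK_j$.

Let $\theta_f\in\{0,1\}$ be the parity of the exponent of 2 in $f$.

**Algorithm** (construction of $T(s)$ from a structure $s$ with $N$ letters).

1. Form $t=\tau(\mathrm{bin}(s))$, and set $\delta_f=0$ for all $f$.
2. For each $j$ such that $K_j\le N$ and $\mathrm{bin}(s)$ belongs to $\mathrm{Tr}(S)$ in $G_j$:
   - label $t$ by Lemma 2;
   - apply Lemma 3 to the marks of level $j$ and the numbers of the labels of the forks, obtaining $\lambda,\rho$, and put $\lambda(0)=0$;
   - for each $i\ge1$ with $iK_j\le N$, write the pair $(\lambda(i-1),\rho(i))$, in a fixed binary code, into the $w_j$ bits $\delta_f$ of block $i$ that are allotted to $j$.
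3. Stress the letters of $t$ in frame $f$ according to the pattern $1\,1\,0\,\theta_f\,0\,\delta_f\,0$, truncated at position $N$.

The first letter is always stressed, so the result is a structure even when $N=1$. By Lemma 1 its tokens have at most 7 symbols.

**Example:** The left-linear structure of $a^4$ becomes $[[a][[[a]a]a]]$.

**Lemma 4 -** The stresses of $3K_j$ consecutive letters of $T(s)$ determine their positions modulo $K_j$.

**Proof -** The factor $11$ occurs exactly at the beginnings of frames, so the frame boundaries are determined. There are at least $3P_j-1\ge2P_j$ complete frames. It remains to show that $\theta_f,\dots,\theta_{f+2P_j-1}$ determine $f$ modulo $P_j$.

Let $f\not\equiv f'\pmod{P_j}$, and let $2^e$ be the largest power of two dividing $f-f'$. Then $2^{e+2}\le2P_j$, so some $i$ with $0\le i<2P_j$ has $f+i\equiv2^{e+1}\pmod{2^{e+2}}$. The exponents of 2 in $f+i$ and $f'+i$ are $e+1$ and $e$. Hence $\theta_{f+i}\ne\theta_{f'+i}$. ∎

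Fix $j$, write $K=K_j$, and let $k\ge21K$. Marks and blocks will be those of level $j$. We consider the constituents $v=[y]$ of the structures $T(s)$ with $s\in L([G_j])$. Let $\bar v$ be the tree obtained from $v$ by removing the stress brackets.

Call $v$ *short* if $|y|<k$, and *long* otherwise. A long constituent has more than $3K$ letters, and therefore at least two marks. The lowest common ancestor $u$ of its marks is a fork, and we can write $\bar v=x\,u\,x'$. Define

$$\Phi(v)=\begin{cases}\{\bar v\}&\text{if }v\text{ is a letter or is short},\\ x\,\Lambda(u)\,x'&\text{if }v\text{ is long},\end{cases}$$

where $\Lambda$ is the labelling chosen in step 2.

**Lemma 5 -** For these constituents, $\Phi(v)$ depends only on $p_k(v)$.

**Proof -** The profile contains $\#$ iff $v$ is short, and it then displays all of $v$.

Let $v$ be long. Since tokens have at most 7 symbols, the profile displays the first $3K$ and the last $3K$ letters of $v$, with their stresses. Lemma 4 locates the marks and blocks among them.

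The first mark, numbered $\alpha=\alpha(u)$, is among the first $K$ letters. Block $\alpha+1$ therefore lies within the first $2K$ letters, and from it we read $\lambda(\alpha)$. Likewise the block ending at the last mark $\beta=\beta(u)$ lies within the last $2K$ letters, and gives $\rho(\beta)$. The sum of these two residues identifies $\Lambda(u)$.

It remains to find $x$ and $x'$. The unmatched opening brackets of $\bar v$ before the first mark correspond to the ancestors of that mark. The path to the mark turns right at such a bracket iff a complete tree separates the bracket from the next unmatched bracket, or from the mark if there is no next one. So the left profile determines the path from $\bar v$ to the first mark, as a sequence of turns. Symmetrically, the right profile determines the path to the last mark.

The longest common prefix of the two sequences leads to $u$. This locates the opening bracket of $u$ in the left profile and its closing bracket in the right profile, and so determines $x$ and $x'$. ∎

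**Lemma 6 -** If $v=[v'v'']$, then $[\Phi(v')\Phi(v'')]\subseteq\Phi(v)$.

**Proof -** If $v$ is short, its children are letters or short, and the two sides are equal.

Let $v$ be long. By conditions 1) and 2) of Lemma 2, we have $\Phi(v')\subseteq\Lambda(\bar v')$ and $\Phi(v'')\subseteq\Lambda(\bar v'')$. If $u=\bar v$, the claim follows from condition 2).

Otherwise one child, say $v'$, contains $u$ and all the marks of $v$. Then $v''$ has fewer than $K$ letters, so $\Phi(v'')=\{\bar v''\}$. Write $\bar v'=x_1ux_1'$. We have $\Phi(v')\subseteq x_1\Lambda(u)x_1'$. This holds by definition if $v'$ is long, and because $u\in\Lambda(u)$ if $v'$ is short. Hence
$$[\Phi(v')\Phi(v'')]\subseteq[x_1\Lambda(u)x_1'\,\bar v'']=\Phi(v).\qquad∎$$

**Theorem 1 -** Let normal grammars $G_j$ and positive integers $k_j$ satisfy (K). Then the rebracketing $T$ above has $k_T(G_j)\le4000\,k_j$ for all $j$. Moreover, for $k\ge4000\,k_j$, the structures generated by $H_k(T(L([G_j])))$ are, after removal of stress, exactly the trees $\tau(\mathrm{bin}(s))$ with $s\in L([G_j])$.

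**Proof -** We have $21K_j=147P_j<147\cdot22\,k_j<4000\,k_j$, so the lemmas apply. The grammar is finite by F2.

By Lemma 5, each of its profiles $\pi$ has a well-defined set $\Phi(\pi)$. Every structure derived from $\pi$ belongs to $\Phi(\pi)$ after removal of stress. This follows by induction on the derivation, using Lemma 6 for productions of length two and $\Phi([a])=\{a\}$ for the productions $\pi\to a$.

For $s\in L([G_j])$ we have $\Phi(T(s))\subseteq\tau(\mathrm{Tr}(S))$. This is clear if $T(s)$ is short, and follows from Lemma 2 if it is long. Thus every generated structure, with stress removed, is in $\tau(\mathrm{Tr}(S))$. Every member of that set is obtained, by F1. Taking yields, the grammar generates $L(G_j)$. ∎

**Theorem 2 -** For each finite $\Sigma$ there is a rebracketing $U$, computable in polynomial time, such that $k_U(G)$ is finite for every grammar $G$ over $\Sigma$. If $G$ is normal and has $n$ nonterminals, then
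$$k_U(G)\le8000\,n^3\,2^{n^3+n|\Sigma|}.$$

**Proof -** For $n=1,2,\dots$, list the $2^{n^3+n|\Sigma|}$ normal grammars with nonterminals $1,\dots,n$ and start symbol 1. Give each of them $k_j=2n^32^{n^3+n|\Sigma|}$. Since $\log(2n)\le n$, the sum in (K) is at most $\sum_n 1/(2n^2)<1$. Let $U$ be the rebracketing of Theorem 1.

For an arbitrary $G$, eliminate the renaming productions, introduce a nonterminal for each letter, and split long productions from the left. This gives a normal grammar $G'$ with $\mathrm{bin}(L([G']))=\mathrm{bin}(L([G]))$. Since $U(s)$ depends only on $\mathrm{bin}(s)$, we have $k_U(G)=k_U(G')$.

On a sentence of length $N$, step 2 concerns an initial segment of the list, in which $k_j\le N$. By (K) this segment has at most $N$ grammars, and each has $n_j^3\le\log N$. For each of them, the allotment, the bottom-up search for a derivation of $\mathrm{bin}(s)$, and the constructions of Lemmas 2 and 3 take polynomial time. ∎

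The order need not be known to the learner. Suppose that all structures of $L([G])$, and all strings of $\Sigma^+-L(G)$, are eventually presented and identified as such. At each time, apply $U$ to the positive sample, and take the least $k$ for which $H_k$ generates no known non-sentence.

The order $k_U(G)$ is never refuted. By F2, the grammars of all orders up to $k_U(G)$ eventually stop changing. Each of the lower ones then generates a non-sentence, which is eventually presented. Thus the algorithm of (1), preceded by $U$, identifies $L(G)$ in the limit from the structures of any grammar $G$.

## 4. LOWER BOUNDS ON THE ORDER

In this section $T$ is an arbitrary rebracketing. We use grammars over $\{a,b,c,d\}$ that are *balanced*, meaning that every sentence has as many $c$'s as $d$'s. The first lemma shows that no rebracketing of finite order can undo the nesting of these two letters.

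**Lemma 7 -** Let $G$ be balanced, with $k_T(G)$ finite. There is a finite set $\Omega$ of pairs of strings with the following property. For every $l$ and all sufficiently large $m$, if $s\in L([G])$ has yield $x\,c^my\,d^m$ with $x,y\in\{a,b\}^+$, then $T(s)$ has constituents $v_0,\dots,v_l$, all with yields in $c^+y\,d^+$, such that
$$v_{i-1}=[\mu_i\,v_i\,\mu_i'],\qquad(\mu_i,\mu_i')\in\Omega\qquad(1\le i\le l).$$

**Proof -** Define the *excess* of a constituent as its number of $c$'s minus its number of $d$'s. By F1 and balance, two constituents in $T(L([G]))$ with the same profile of order $k_T(G)$ have the same excess. The acquired grammar is finite. Hence there are $B,R\ge1$ such that each constituent has excess at most $B$ in absolute value and has at most $R$ children.

Follow the path from the root of $T(s)$ to the last $c$. A child branching off to the left contains no $d$, so it has at most $B$ letters $c$. A child branching off to the right contains no $c$, so it has at most $B$ letters $d$. The number $\gamma$ of $c$'s in the current node therefore falls from $m$ to 1, by at most $RB$ at each step. The nodes with $B<\gamma<m$ are consecutive, and for large $m$ there are more than $l$ of them.

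Such a node omits the first $c$. It contains a $d$, because its excess is at most $B$. Its yield is thus in $c^+y\,d^+$. Between two consecutive such nodes, fewer than $R$ children branch off, each with a yield in $c^+\cup d^+$ of length at most $B$. Only finitely many structures have these yields, which gives $\Omega$. ∎

**Definition:** Balanced grammars $G_1,\dots,G_J$ are *independent*, with multiplicities $q_1,\dots,q_J$, if there are words $x_z,y_z\in\{a,b\}^+$, indexed by the vectors $z$ with $z_j\in\{0,\dots,q_j-1\}$, such that:

**I1.** For each $z$ and each $m\ge1$, one structure $s_{z,m}$ with yield $x_zc^my_zd^m$ belongs to all the $L([G_j])$.

**I2.** If $x_zc^my_{z'}d^m$ and $x_{z'}c^{m'}y_zd^{m'}$ both belong to $L(G_j)$ for some $m,m'\ge1$, then $z_j=z'_j$.

By I1, a single output of $T$ must serve all the grammars. The entropy argument in part (b) below is of the kind used for priority encoding (12) and for sliding windows in multilevel diversity coding (13). We give it in full.

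**Theorem 3 -** Let $G_1,\dots,G_J$ be independent, with finite orders $k_j=k_T(G_j)$, numbered so that $k_1\le\dots\le k_J$.

(a) The grammar $H_{k_J}(T(L([G_J])))$ has at least $q_1\cdots q_J$ nonterminals, and $k_J\ge\frac16\sum_j\log q_j$.

(b) If $\Omega$ is the set given by Lemma 7 for any one of the grammars, then
$$\sum_{j=1}^J\frac{\log q_j}{k_j}\le\log|\Omega| .$$

**Proof -** Take $l=|\Omega|^{k_J}+k_J$ and $m$ large. For each $z$, Lemma 7 gives a chain of constituents in $T(s_{z,m})$, and a word $\sigma_z\in\Omega^l$ listing its steps.

Suppose that a member of the chain for $z$ and a member of the chain for $z'$ have the same $k_j$-profile. By I1, both structures lie in $T(L([G_j]))$. By F1, exchanging the two constituents gives sentences of $G_j$ in $x_zc^+y_{z'}d^+$ and in $x_{z'}c^+y_zd^+$. Balance and I2 give $z_j=z_j'$. Thus the $k_j$-profile of any member of the chain determines $z_j$.

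(a) The $k_J$-profile determines all lower profiles, and hence determines $z$. So at least $q_1\cdots q_J$ profiles occur. They are written with seven symbols, so their number is at most $7^{2k_J}<2^{6k_J}$.

(b) Each step of a chain contributes at least one bracket on each side. Hence $k_j$ consecutive steps determine the $k_j$-profile of the constituent at which they start. Consequently any factor of $\sigma_z$ of length $k_j$ determines $z_j$.

By the choice of $l$, some factor of length $k_J$ occurs in $\sigma_z$ at two positions $i<i'$. Repeat the part from $i$ to $i'-1$ indefinitely. Every factor of length at most $k_J$ of this periodic sequence is a factor of $\sigma_z$.

Choose a vector $\zeta$ uniformly at random. Let $X_1,X_2,\dots$ be its periodic sequence, read from a uniformly random point of the period. With $\mathbf H$ denoting entropy, put
$$h_j(k)=\tfrac1k\,\mathbf H(X_1,\dots,X_k\mid\zeta_1,\dots,\zeta_j).$$

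Given $\zeta_1,\dots,\zeta_j$, the sequence is stationary. The conditional entropy of $X_k$ given its predecessors is therefore nonincreasing in $k$. So is $h_j(k)$, which is the average of the first $k$ of these entropies.

The coordinate $\zeta_j$ is independent of the earlier coordinates, and is a function of $X_1,\dots,X_{k_j}$. The chain rule gives
$$h_{j-1}(k_j)=\frac{\log q_j}{k_j}+h_j(k_j).$$
Using $h_j(k_j)\ge h_j(k_{j+1})$ for $j<J$, and $h_J(k_J)\ge0$, we obtain
$$\sum_j\frac{\log q_j}{k_j}\le h_0(k_1)\le\log|\Omega|.\qquad∎$$

It remains to exhibit independent grammars. In the productions below, a letter in a right part of length two abbreviates a nonterminal that produces only that letter.

**Example:** For a prime $p$, let $\Gamma_p$ have the following productions, for $r$ modulo $p$:

$$S\to A_rM_r,\qquad A_1\to a,\qquad A_{r+1}\to aA_r,$$
$$M_r\to cM_r',\qquad M_r'\to M_rd\mid A_rd .$$

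This is a normal grammar with $3p+4$ nonterminals. It generates
$$\{a^ic^ma^{i'}d^m:\ i,i',m\ge1,\ i\equiv i'\!\!\pmod p\}.$$

**Theorem 4 -** Let a positive integer $k_p$ be given for each prime $p$. A rebracketing $T$ with $k_T(\Gamma_p)=O(k_p)$, and with all these orders finite, exists iff
$$\sum_p\frac{\log p}{k_p}<\infty .$$

**Proof -** We have $\log(6p+8)\le5\log p$. If the series converges, multiplying all $k_p$ by a constant gives (K), and Theorem 1 applies.

Conversely, any finitely many $\Gamma_p$ are independent, with multiplicities $p$. Take $x_z=y_z=a^i$, where $i\ge1$ and $i\equiv z_p\pmod p$ for each of the primes. Then I2 is clear, and I1 holds because the structure of a sentence does not depend on $p$. Apply Theorem 3(b) to the first $J$ primes, always with the set $\Omega$ belonging to $\Gamma_2$. The resulting bound does not depend on $J$. ∎

By Theorems 1 and 3(a), the best order for a single $\Gamma_p$ is $\Theta(\log p)$. No rebracketing attains even $O(p\log p)$ for all primes together, because $\sum_p1/p$ diverges. The order $O(p\log^2p)$ is attainable.

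We can now show that the exponent in Theorem 2 cannot be improved. We use binary productions as independent bits, as one does in counting context-free languages (14).

**Theorem 5 -** Let $|\Sigma|\ge4$. There are integers $J_n=2^{n^3-O(n^{5/2})}$ with the following property. For every rebracketing $T$ and every $n\ge49$, some normal grammar $G$ with at most $n$ nonterminals satisfies one of these alternatives:

- $k_T(G)$ is infinite;
- $k_T(G)\ge J_n/6$, and the grammar acquired at order $k_T(G)$ has at least $2^{J_n}$ nonterminals.

**Proof -** By Theorem 3(a), it suffices to construct $J_n$ independent grammars of multiplicity 2.

Put $h=\lfloor\sqrt n\rfloor-5$, and let $e_i=ba^ib$ for $1\le i\le h+3$. The words $e_{h+1},e_{h+2},e_{h+3}$ serve as comma, opener and closer. For $\alpha=(i,l)$ in $I=\{1,\dots,h\}^2$, put $\nu(\alpha)=e_ie_l$.

Let $\mathcal D$ be the family of subsets of $I^3$ of size $\lfloor h^6/2\rfloor$, and let $J_n=|\mathcal D|$. Then $2^{h^6}/(h^6+1)\le J_n\le2^{h^6}$, which gives the required estimate.

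For $D\in\mathcal D$, the word $\mathrm{list}(D)$ begins with the opener. It continues with $\nu(\alpha)\nu(\beta)\nu(\gamma)$ and a comma for each $(\alpha,\beta,\gamma)\in D$, in a fixed order, and ends with the closer.

The grammar $G_D$ has the following productions, where $(i,l)$ ranges over $I$ in the second and third lines:

$$\begin{aligned}
&F_1\to ab,\quad F_i\to aF_{i-1}\ \ (2\le i\le h+3),\quad E_i\to bF_i\ \ (1\le i\le h+3),\\
&A_{(i,l)}\to E_iE_l,\quad A_\alpha\to A_\beta A_\gamma\ \ \text{for }(\alpha,\beta,\gamma)\in D,\\
&B\to E_iB_i,\quad B_i\to E_lA_{(i,l)},\\
&C\to BE_{h+1},\quad W\to E_{h+2}W',\quad W'\to CW'\mid CE_{h+3},\\
&N\to NN\mid a\mid b,\quad V\to NV\mid WN,\\
&M_Y\to cM_Y',\quad M_Y'\to M_Yd\mid Yd\ \ \text{for }Y\in\{N,V\},\\
&S\to VM_N\mid NM_V .
\end{aligned}$$

Including the four nonterminals for letters, there are $h^2+3h+21\le(h+5)^2\le n$ nonterminals. The sentences are the words $xc^myd^m$, with $m\ge1$ and $x,y\in\{a,b\}^+$, such that $V$ derives $x$ or $y$.

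For $z\in\{0,1\}^{\mathcal D}$, let $x_z$ be the concatenation of the words $\mathrm{list}(D)$ with $z_D=1$, followed by $e_1$. Define $y_z$ in the same way from the sets with $z_D=0$.

*Condition I1.* Give each $\mathrm{list}(D)$ a structure with which $W$ derives it in $G_D$. Give $e_1$ any structure derived from $N$. Join the pieces of $x_z$, and those of $y_z$, by right-nested brackets. Complete the structure as the last two lines of productions prescribe. The nonterminal $N$ derives every tree over $\{a,b\}$. So this structure belongs to each $L([G_D])$, through $S\to VM_N$ if $z_D=1$ and through $S\to NM_V$ if $z_D=0$.

*Condition I2.* Suppose that $V$ derives $x_z$ in $G_D$. Then $W$ derives a factor of $x_z$. This factor is a concatenation of words $e_i$. It is aligned with the words $e_i$ of $x_z$, since each of its runs of $a$'s is enclosed by $b$'s. It begins with the opener, ends with the closer, and contains neither in between. It is therefore $\mathrm{list}(D')$ for some $D'$ with $z_{D'}=1$.

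Splitting at the commas, we see that $B$ derives $\nu(\alpha)\nu(\beta)\nu(\gamma)$ for each $(\alpha,\beta,\gamma)\in D'$. Hence $A_\alpha$ derives $\nu(\beta)\nu(\gamma)$, which requires the production $A_\alpha\to A_\beta A_\gamma$. Thus $D'\subseteq D$. The two sets have equal size, so $D'=D$ and $z_D=1$.

In the same way, $V$ derives $y_z$ only if $z_D=0$. If $z_D=0$ and $z'_D=1$, it follows that no word $x_zc^my_{z'}d^m$ is in $L(G_D)$. This proves I2. ∎

The bound on the number of nonterminals does not depend on the use of profiles. Suppose that a learner rebrackets each structure and names its constituents by any rule depending on that structure alone, and then unites the productions. The rule may be designed for a known $n$. Suppose that the union is finite and generates the source language for every normal source with at most $n$ nonterminals.

Lemma 7 and the exchange argument of Theorem 3 use only finiteness and the interchangeability of constituents with equal names. Members of the chains for different $z$ therefore have different names. So the output of this learner for each $G_D$ has at least $2^{J_n}$ nonterminals, which is doubly exponential in $n$.

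## 5. CONCLUSION

If identification of the language is the goal, the method of profiles covers all context-free grammars without empty productions. One fixed preparation of each structure is enough, and the informant need not choose the structures to suit the learner.

The enumeration, however, reappears in the order. A sentence that belongs to many grammars must be prepared for all of them at once, and the room in its profiles must be shared among them. Inequality (K) describes a sufficient sharing, and Theorem 4 gives a family for which it is also necessary, up to a constant factor. Over an alphabet of at least four letters, the best order for all normal grammars with $n$ nonterminals is $2^{(1+o(1))n^3}$, which is also the number of such grammars.

Two limitations remain. The fold is not injective, so we have not shown that the source structures can be recovered from the acquired grammar. The lower bounds concern learners that prepare each sentence separately, and they do not apply when the preparation may depend on the rest of the sample.
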